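# The Cauchy Step Length Is the Threshold Radius for R-Superlinear Convergence of Trust Region Methods with Exact Sub-problem Solutions

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper determines how large an adjustable trust region radius must be for fast convergence to a minimizer with a positive definite, locally Lipschitz Hessian. We study a non-monotone method with positive definite models and exactly solved sub-problems, whose first trial radius is ω times the length of the Cauchy step. If the model matrices and their inverses are bounded and the Dennis–Moré condition holds, the R-factor of convergence is exactly max{1 − ω, 0}, whatever the condition number. Thus the Cauchy length gives R-superlinear convergence, although it excludes the quasi-Newton step unless the gradient is an eigenvector of the model matrix. At this radius the error is at most $(C/k)^{k/3}$ with the BFGS update, with no bound assumed on the matrices, and at most $\exp(-ck^2)$ with exact Hessians. Quadratic examples show that the orders $k\log k$ and $k^2$ of these exponents cannot be improved.

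**Keywords:** unconstrained optimization; trust region; adjustable radius; non-monotone strategy; BFGS update; superlinear convergence.

## INTRODUCTION

We study the problem

$$\min f(x),\quad x\in R^n, \tag{1}$$

where $f$ is twice continuously differentiable. Write $f_k=f(x_k)$ and $g_k=\nabla f(x_k)$, let $B_k$ be symmetric positive definite, and let $\|\cdot\|$ be the 2-norm. A trust region method [1] obtains its trial step $d_k$ from

$$\min\ m_k(d)=f_k+g_k^Td+\tfrac12 d^TB_kd\qquad s.t.\quad \|d\|\le\Delta_k. \tag{2}$$

The non-monotone strategy of Gu and Mo [2] judges this step by

$$r_k=\frac{D_k-f(x_k+d_k)}{m_k(0)-m_k(d_k)},\qquad D_0=f_0,\quad D_{k+1}=\eta_{k+1}D_k+(1-\eta_{k+1})f_{k+1}. \tag{3}$$

Adjustable methods compute the radius from the current model, so that it does not depend on an initial guess. Zhang et al. [3] used $\|g_k\|$ and the norm of an inverse model matrix. Shi and Guo [4] chose a descent direction $q_k$ and tried the radii

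$$\rho^p\,\frac{-g_k^Tq_k}{q_k^TB_kq_k}\,\|q_k\|,\qquad p=0,1,2,\dots,\quad 0<\rho<1. \tag{4}$$

Lian and Hua [5] combined (3) and (4) with the BFGS update and proved $g_k\to0$ for bounded matrices. They did not obtain a rate. The simplest direction, $q_k=-g_k$, starts (4) at the *Cauchy length*

$$\Delta_k^C=\frac{\|g_k\|}{\beta_k},\qquad \beta_k=\frac{g_k^TB_kg_k}{\|g_k\|^2}, \tag{5}$$

which is the distance to the minimizer of $m_k$ along $-g_k$.

Superlinear rates are known for many radius rules [1, 4, 6, 7]. The proofs known to us show or assume that the step $-B_k^{-1}g_k$ eventually fits in the region, or make the multiplier of the constraint small by design. The recent comparative study of Rieussec and Bastin [8], which is the closest work to ours, also proceeds through inactivity of the constraint. For rules that tie the radius to a bounded multiple of $\|g_k\|$, they show that inactivity requires this multiple to exceed a constant of the unknown solution. These arguments do not apply to (5), because the Cauchy length is shorter than $\|B_k^{-1}g_k\|$ unless $g_k$ is an eigenvector of $B_k$.

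We show that the Cauchy length is nevertheless enough, and that no smaller fixed multiple of it is. Suppose that (2) is solved exactly, that the first trial radius is $\omega\Delta_k^C$, and that the iterates converge to a minimizer $x^*$ with a positive definite, locally Lipschitz Hessian.

1. For bounded matrices with bounded inverses that satisfy the Dennis–Moré condition, $\|x_k-x^*\|^{1/k}\to\max\{1-\omega,0\}$ (Theorem 5).
2. For BFGS matrices and $\omega\ge1$, we have $\|x_k-x^*\|\le(C/k)^{k/3}$. For $\omega=1$, a two-dimensional quadratic has a run with error $k^{-k}e^{O(k)}$ (Theorems 6 and 7).
3. For exact Hessians and $\omega\ge1$, we have $\|x_k-x^*\|\le e^{-ck^2}$. On quadratics with $\omega=1$ we find the exact constant $c$, and also the global bound $\|g_k\|\le(\log\kappa/k)^k\|g_0\|$, where $\kappa$ is the condition number (Theorems 8 and 9).

The second result applies to the algorithm of [5] with $q_k=-g_k$. Its form $\exp(-ck\log k)$ is that of the bounds of Rodomanov and Nesterov [9] and Jin and Mokhtari [10] for BFGS with untruncated steps.

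The reason for these results is that constrained steps perform inverse iteration on the gradient. They turn it toward an eigenvector of the Hessian, and along an eigenvector the Cauchy and Newton steps coincide. We borrow the Rayleigh quotient as a potential from the theory of inverse iteration [11]. The main difficulty is that after a very good step the new gradient consists mostly of model error, so the alignment can be lost. For BFGS we control this loss by a determinant argument known in online learning as the elliptical potential lemma [12].

Section 2 states the algorithm. Section 3 proves the threshold and the rates, and Section 4 gives concluding remarks.

## TRUST REGION ALGORITHM WITH THE CAUCHY RADIUS

We write the first trial radius as $\omega_k\Delta_k^C$. Any rule for that radius can be put in this form, and (4) with $q_k=-g_k$ has $\omega_k=1$.

**Algorithm 1: non-monotone trust region algorithm with radius $\omega_k\Delta_k^C$**

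**Input:** $x_0\in R^n$, a positive definite $B_0$, $\rho,\mu\in(0,1)$ and $\eta\in[0,1)$.

**Begin** $D_0=f_0$, $k=0$.

**While** $g_k\ne0$

- Choose $\omega_k>0$.
- For $p=0,1,\dots$, solve (2) exactly with $\Delta_k=\rho^p\omega_k\Delta_k^C$, until $r_k\ge\mu$. Call the last value $p_k$.
- Set $x_{k+1}=x_k+d_k$, choose $\eta_{k+1}\in[0,\eta]$, and compute $D_{k+1}$ by (3).
- Choose a positive definite $B_{k+1}$ and set $k=k+1$.

**End while**

**End**

From now on $\Delta_k$ and $d_k$ denote the accepted radius and step. With $y_k=g_{k+1}-g_k$, the BFGS update is

$$B_{k+1}=B_k-\frac{B_kd_kd_k^TB_k}{d_k^TB_kd_k}+\frac{y_ky_k^T}{d_k^Ty_k}. \tag{6}$$

As in [5], it is skipped when $d_k^Ty_k\le0$, and it is not applied at rejected steps.

The solution of (2) is characterized [1] by

$$(B_k+\lambda_kI)d_k=-g_k,\qquad \lambda_k\ge0,\qquad \|d_k\|\le\Delta_k,\qquad\lambda_k(\Delta_k-\|d_k\|)=0. \tag{7}$$

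Comparison with the best feasible point along $-g_k$ gives

$$Pred_k:=m_k(0)-m_k(d_k)\ge\tfrac12\|g_k\|\min\{\Delta_k,\Delta_k^C\}. \tag{8}$$

If $f_k\le D_k$, then (8) and Taylor's theorem show that the inner loop ends. By induction the algorithm is well defined, and

$$f_{k+1}\le D_{k+1}\le D_k,\qquad D_k-D_{k+1}=(1-\eta_{k+1})(D_k-f_{k+1})\ge(1-\eta)\mu\,Pred_k. \tag{9}$$

Suppose that $\omega_k=1$. Jensen's inequality gives $\Delta_k^C\le\|B_k^{-1}g_k\|$, with equality only for an eigenvector $g_k$. In every other case $\lambda_k>0$. Moreover, (8) shows that each step makes an angle of at most $60^\circ$ with $-g_k$.

The exact solution of (2) matters here. At this radius, dogleg and truncated conjugate gradient solvers [13] return the Cauchy step. On a quadratic with its exact Hessian they therefore reduce to steepest descent, whose worst-case factor is $(\kappa-1)/(\kappa+1)$ [14].

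## CONVERGENCE ANALYSIS

We consider runs that do not stop, and use the following assumptions.

**(H1)** A compact convex set $\Omega$ contains a stationary point $x^*$ and all $x_k$ with $k$ large, and $\nabla^2f$ is positive definite and Lipschitz continuous on $\Omega$.

**(H2)** $\inf_k\omega_k>0$.

Put $G=\nabla^2f(x^*)$ and $u_k=d_k/\|d_k\|$.

**(H3)** The sequences $B_k$ and $B_k^{-1}$ are bounded, and the Dennis–Moré condition [15] $(B_k-G)u_k\to0$ holds.

**Remark 1:** (H1) holds whenever the iterates converge to a stationary point with a positive definite, locally Lipschitz Hessian. If $f$ is strongly convex with a locally Lipschitz Hessian, it holds for every $x_0$ and $B_0$, since by (9) we may take the level set of $x_0$ as $\Omega$. Lemma 3 verifies (H3) for exact Hessians and for BFGS.

**Remark 2:** The letters $c,C$ denote positive constants that may depend on the run, but not on the indices $k,N$. We write $a\asymp b$ for $cb\le a\le Cb$, and $a_+=\max\{a,0\}$. Estimates are understood for large $k$. Let $\nu$ be the least eigenvalue of $G$, let $\kappa=\|G\|/\nu$, and define

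$$\theta_k=\frac{\|g_{k+1}\|}{\|g_k\|},\qquad e_k=\frac{B_kd_k-y_k}{\|d_k\|},\qquad \epsilon_k=\|e_k\|+\|(B_k-G)u_k\|,$$

$$\gamma_k=u_k^TGu_k,\qquad \sigma_k=\|Gu_k-\gamma_ku_k\|,\qquad h_k=\|u_{k+1}-u_k\|.$$

Note that $\gamma_ku_k$ is the multiple of $u_k$ nearest to $Gu_k$. Under (H1) we have $f_k-f(x^*)\asymp\|x_k-x^*\|^2\asymp\|g_k\|^2$.

**Lemma 1:** Let $B$ be positive definite, $d\ne0$, $\lambda\ge0$ and $g=-(B+\lambda I)d$. Put $\beta=g^TBg/\|g\|^2$, $u=d/\|d\|$, $b=u^TBu$ and $w=Bu-bu$. Then $\|d\|=\|g\|/\beta$ if and only if

$$\big((b+\lambda)^2+\|w\|^2\big)^{3/2}=(b+\lambda)^2b+2(b+\lambda)\|w\|^2+w^TBw. \tag{10}$$

If $(d,\lambda)$ satisfies (7) for the radius $\omega\|g\|/\beta$, then

$$1-\omega\le\frac{\lambda\|d\|}{\|g\|}\le\min\Big\{1,\ (1-\omega)_++\frac{3\|B\|\|w\|^2}{b^3}\Big\}. \tag{11}$$

If in addition $\lambda>0$, then

$$\lambda\|d\|/\|g\|\le1-\omega b/\beta. \tag{12}$$

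**Proof.** We have $-g/\|d\|=(b+\lambda)u+w$, where $w^Tu=0$ and $w^TBu=\|w\|^2$. Substitution into $\|g\|^3=\|d\|\,g^TBg$ gives (10). The same decomposition gives $(b+\lambda)\|d\|\le\|g\|$. This proves the bound by 1 in (11). It also proves (12), since $\|d\|=\omega\|g\|/\beta$ when $\lambda>0$. Further,

$$\beta-b=\frac{2(b+\lambda)\|w\|^2+w^T(B-bI)w}{(b+\lambda)^2+\|w\|^2}\le\frac{3\|B\|\|w\|^2}{b^2}.$$

Since $1-\omega b/\beta\le(1-\omega)_++(\beta-b)_+/b$, the upper bound in (11) follows. It is trivial when $\lambda=0$.

Finally, Jensen's inequality gives $\|d\|^2=g^T(B+\lambda I)^{-2}g\ge\|g\|^2/(\beta+\lambda)^2$. Hence $\lambda\|d\|\ge\|g\|-\beta\|d\|\ge(1-\omega)\|g\|$. ∎

**Lemma 2:** Suppose that (H1) and (H2) hold and $B_k$ is bounded. Then $\lambda_k\le C$, and $\|x_k-x^*\|\le C\tau^k$ for some $\tau\in(0,1)$. If $B_k^{-1}$ is also bounded, then $\|d_k\|\asymp\|g_k\|$.

**Proof.** We have $\Delta_k^C\ge c\|g_k\|$. For a trial radius $\Delta\le c\|g_k\|$, the model error is at most $C\Delta^2$ and the predicted reduction is at least $\frac12\|g_k\|\Delta$. After decreasing $c$, every such radius is accepted. Thus (H2) gives $\Delta_k\ge c\|g_k\|$. By (7) and (8), it follows that $\lambda_k\le\|g_k\|/\Delta_k\le C$ and $Pred_k\ge c\|g_k\|^2$.

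Put $V_k=D_k-f(x^*)$. According as $f_k-f(x^*)$ is at least $V_{k-1}/2$ or not, (H1) and (9) give

$$\|g_k\|^2\ge cV_{k-1}\qquad\text{or}\qquad V_{k-1}-V_k\ge\tfrac12(1-\eta)V_{k-1}. \tag{13}$$

In the first case, (9) gives $V_k-V_{k+1}\ge cV_{k-1}$. So $V_{k+1}\le(1-c)V_{k-1}$ in both cases, and $\|x_k-x^*\|^2\le CV_k$ decays geometrically. The last assertion follows from (7). ∎

The next lemma adapts the finite length argument of Absil et al. [16] and the bounded deterioration argument of [15].

**Lemma 3:** Suppose that (H1) and (H2) hold, together with one of the following.

- **(N)** $B_k=\nabla^2f(x_k)$ for all large $k$.
- **(B)** $B_k$ is generated by (6), and at least one of the sequences $\omega_k$, $B_k$ is bounded.

Then (H3) holds and $\sum\epsilon_k^2<\infty$. In case (N), $\epsilon_k\le C\|g_k\|$. In case (B), put

$$W_k=G^{1/2}B_k^{-1}G^{1/2}-I,\qquad v_k=\frac{G^{1/2}u_k}{\|G^{1/2}u_k\|},\qquad P_k=I-v_kv_k^T.$$

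Then

$$W_{k+1}=P_kW_kP_k+O(\tau^k),\qquad G^{-1/2}e_k=-W_kG^{-1/2}B_ku_k+O(\tau^k). \tag{14}$$

**Proof.** Case (N) follows from Lemma 2 and the Lipschitz continuity of the Hessian.

In case (B), we first show that $\sum\|d_k\|<\infty$. For bounded $B_k$ this follows from Lemma 2. For bounded $\omega_k$, (8) and (9) give $V_k-V_{k+1}\ge c\|g_k\|\|d_k\|$. Also

$$\|d_k\|\le\|x_k-x^*\|+\|x_{k+1}-x^*\|\le C\sqrt{V_{k-1}}.$$

The alternative (13) uses no bound on $B_k$, and each of its cases yields

$$\|d_k\|\le C\,\frac{V_{k-1}-V_{k+1}}{\sqrt{V_{k-1}}}\le2C\big(\sqrt{V_{k-1}}-\sqrt{V_{k+1}}\big).$$

The right side is summable.

Let $G_k=\int_0^1\nabla^2f(x_k+td_k)\,dt$. Then $y_k=G_kd_k$, so no update is skipped for large $k$. The inverse form of (6) reads

$$G_k^{1/2}B_{k+1}^{-1}G_k^{1/2}=P\,G_k^{1/2}B_k^{-1}G_k^{1/2}P+I-P, \tag{15}$$

where $P$ is the orthogonal projector onto $(G_k^{1/2}d_k)^\perp$. Hence $K^{-1}G_k\preceq B_k\preceq KG_k$, with $K\ge1$, implies the same inequalities for $B_{k+1}$. Replacing $G_k$ by $G_{k+1}$ multiplies $K$ by at most $1+C(\|d_k\|+\|d_{k+1}\|)$. The product of these factors converges, so $B_k$ and $B_k^{-1}$ are bounded.

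Lemma 2 now gives $G_k=G+O(\tau^k)$, and (15) gives the first relation in (14). Moreover, $e_k=(B_k-G)u_k+O(\tau^k)$ and

$$B_k-G=-G^{1/2}W_kG^{-1/2}B_k=-B_kG^{-1/2}W_kG^{1/2}.$$

The first factorization gives the second relation in (14). The second gives $\epsilon_k\le C(\|W_kv_k\|+\tau^k)$. In the Frobenius norm,

$$\|W_{k+1}\|_F^2\le\|W_kP_k\|_F^2+O(\tau^k)=\|W_k\|_F^2-\|W_kv_k\|^2+O(\tau^k).$$

Summation proves $\sum\epsilon_k^2<\infty$. ∎

**Lemma 4:** Suppose that (H1)–(H3) hold. Then $\epsilon_k\to0$, and there are constants $C$ and $C_1$ such that, for large $k$,

$$1-\omega_k-C\epsilon_k\le\theta_k\le\min\{1,(1-\omega_k)_++C\sigma_k^2\}+C\epsilon_k, \tag{16}$$

$$\theta_k\le(1-\omega_k)_++C_1\big(h_k^2+\epsilon_k^{2/3}+\epsilon_{k+1}^2\big), \tag{17}$$

$$\frac\nu2h_k^2\le\gamma_k-\gamma_{k+1}+C\,\frac{|(u_k-u_{k+1})^Te_k|}{\theta_k}+C\epsilon_{k+1}^2. \tag{18}$$

**Proof.** Lemma 2 and (H3) give $\epsilon_k\to0$. By (7),

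$$-g_{k+1}=\|d_k\|(\lambda_ku_k+e_k). \tag{19}$$

Thus $\theta_k$ differs from $\lambda_k\|d_k\|/\|g_k\|$ by at most $C\epsilon_k$. Apply (11) with $\omega=\rho^{p_k}\omega_k$, noting that $\|w\|\le\sigma_k+\epsilon_k$. This proves the lower bound in (16), and the upper bound when $p_k=0$.

For the upper bound when $p_k>0$, it is enough to show that $\sigma_k\ge c$ at all large indices of this kind. Suppose instead that $p_k>0$ and $\sigma_k\to0$ along a subsequence. There $B_ku_k=\gamma_ku_k+o(1)$. Let $d'$ be the first trial step and $\lambda'$ its multiplier, so that $0\le\lambda'\le\beta_k/\omega_k\le C$. From $(B_k+\lambda'I)d'=(B_k+\lambda_kI)d_k$ we obtain

$$\frac{d'}{\|d_k\|}=\frac{\gamma_k+\lambda_k}{\gamma_k+\lambda'}\,u_k+o(1).$$

Hence $d'\to0$ and $(B_k-G)d'=o(\|d'\|)$. Therefore $f(x_k+d')-m_k(d')=o(\|d'\|^2)$, while the predicted reduction is at least $\frac12d'^TB_kd'\ge c\|d'\|^2$. Since $D_k\ge f_k$, the first trial is eventually accepted. This contradiction proves (16).

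Next put $\alpha_k=\|d_k\|/\|d_{k+1}\|\asymp1/\theta_k$ and $M=G+\lambda_{k+1}I$. Combining (19) with (7) at the next iteration gives a perturbed inverse iteration:

$$Mu_{k+1}=\alpha_k\lambda_ku_k+\psi_k,\qquad \psi_k=\alpha_ke_k-(B_{k+1}-G)u_{k+1}. \tag{20}$$

It follows that

$$\sigma_k\le\|Mu_k-\alpha_k\lambda_ku_k\|\le Ch_k+\|\psi_k\|\le C(h_k+\epsilon_k/\theta_k+\epsilon_{k+1}).$$

If $\theta_k\ge\epsilon_k^{2/3}$, then $(\epsilon_k/\theta_k)^2\le\epsilon_k^{2/3}$, and (17) follows from (16). Otherwise (17) is immediate.

Finally, (20) and $(u_k-u_{k+1})^Tu_k\ge0$ give

$$\begin{aligned}\gamma_k-\gamma_{k+1}&=(u_k-u_{k+1})^TM(u_k-u_{k+1})+2(u_k-u_{k+1})^TMu_{k+1}\\&\ge\nu h_k^2+2(u_k-u_{k+1})^T\psi_k.\end{aligned}$$

Using $2h_k\epsilon_{k+1}\le\frac\nu2h_k^2+\frac2\nu\epsilon_{k+1}^2$, we obtain (18). ∎

Inequality (18) is of no use when $\theta_k$ is very small. For such steps we use

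$$\frac\nu2h_k^2\le\gamma_k-\gamma_{k+1}+3\|G\|, \tag{21}$$

which always holds because $h_k\le2$. In the next two proofs, the progress made by these steps pays for the extra term in (21).

**Theorem 5:** Suppose that (H1)–(H3) hold. Then, for every $\chi>0$,

$$\limsup_{N\to\infty}\frac1N\log\|x_N-x^*\|\le\limsup_{N\to\infty}\frac1N\sum_{k<N}\log\big((1-\omega_k)_++\chi\big). \tag{22}$$

Moreover, the following statements hold.

(i) The convergence is R-superlinear if $\liminf\omega_k\ge1$, or if $\omega_k\ge1$ on a set of indices of positive lower density.

(ii) If $\limsup\omega_k=\bar\omega<1$, then $\liminf\theta_k\ge1-\bar\omega$.

(iii) If $\omega_k\to\omega\in(0,\infty]$, then $\|x_k-x^*\|^{1/k}\to(1-\omega)_+$.

**Proof.** Put

$$\delta=\chi\exp(-6\kappa C_1/\chi). \tag{23}$$

Fix a large $k_0$. All sums below run over $k_0\le k<N$, and $S$ is the number of these indices with $\theta_k\le\delta$. Use (21) at these $S$ indices. At the others use (18), whose last two terms are at most $C(\epsilon_k/\delta+\epsilon_{k+1}^2)$ and so tend to zero. The terms $\gamma_k-\gamma_{k+1}$ telescope, and we get

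$$\sum h_k^2\le6\kappa S+o(N).$$

Let $a_k=(1-\omega_k)_++\chi$. By (17), $\theta_k\le a_k+C_1h_k^2$ for large $k$, so $\log\theta_k\le\log a_k+C_1h_k^2/\chi$. If $\theta_k\le\delta$, then (23) gives $\log\theta_k\le\log a_k-6\kappa C_1/\chi$. Therefore

$$\sum\log\theta_k\le\sum\log a_k+\frac{C_1}{\chi}\Big(\sum h_k^2-6\kappa S\Big)\le\sum\log a_k+o(N).$$

This proves (22). Letting $\chi\to0$ gives (i) and the upper bound in (iii). The lower bound in (16) gives (ii) and completes (iii). ∎

**Theorem 6:** Suppose that (H1), (H2) and (B) hold, and that $\omega_k\ge1$ for large $k$. Then

$$\|x_k-x^*\|\le(C/k)^{k/3}\qquad\text{for all } k\ge1.$$

**Proof.** Fix a large $N$, put $\chi=N^{-1/3}$, and define $\delta$ by (23). Then $\log(1/\delta)=O(N^{1/3})$. Let $k_0$ be the least index with $\tau^{k_0}\le\delta^2$. Thus $k_0=O(N^{1/3})$ and $k_0\to\infty$ as $N\to\infty$. Sums and the number $S$ have the same meaning as in the previous proof.

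*The residual is nearly orthogonal to two consecutive steps.* Let $\Phi_{k_0}=I$ and $\Phi_{k+1}=P_k\Phi_k$. By (14), $W_k=\Phi_kW_{k_0}\Phi_k^T+O(\delta^2)$, and hence

$$G^{-1/2}e_k=\Phi_kz_k+O(\delta^2)\qquad\text{with } \|z_k\|\le C. \tag{24}$$

Define

$$Q_k=\delta^4I+\Phi_k^T\Phi_k,\qquad \phi_k=\Phi_k^Tv_k,\qquad \xi_k=(\phi_k^TQ_k^{-1}\phi_k)^{1/2}.$$

Then $Q_{k+1}=Q_k-\phi_k\phi_k^T$, so $\det Q_{k+1}=(1-\xi_k^2)\det Q_k$ and $\xi_k<1$. Since $Q_{k_0}=(1+\delta^4)I$ and $Q_k\succeq\delta^4I$, the whole series of the $\xi_k^2$ has sum at most $n\log(1+\delta^{-4})=O(N^{1/3})$. The Cauchy–Schwarz inequality yields

$$\sum(\xi_k+\xi_{k+1})=O(N^{2/3}). \tag{25}$$

For any $z$ we have $|v_k^T\Phi_kz|\le\xi_k(z^TQ_kz)^{1/2}$. We also have $\Phi_kz=\Phi_{k+1}z+v_k(v_k^T\Phi_kz)$ and $Q_{k+1}\preceq Q_k$. Hence

$$|v_{k+1}^T\Phi_kz|\le(\xi_k+\xi_{k+1})(z^TQ_kz)^{1/2}.$$

By (24), $(z_k^TQ_kz_k)^{1/2}\le C(\|e_k\|+\delta^2)$. Since $u_j^Te_k=\|G^{1/2}u_j\|\,v_j^TG^{-1/2}e_k$, we conclude that

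$$|u_k^Te_k|+|u_{k+1}^Te_k|\le C_2(\xi_k+\xi_{k+1})\|e_k\|+C\delta^2. \tag{26}$$

*The directions change little on average.* Let $\theta_k>\delta$, and suppose first that $C_2(\xi_k+\xi_{k+1})\le1/2$. By (19), the component of $e_k$ orthogonal to $u_k$ has norm at most $C\theta_k$. Together with (26), this gives $\|e_k\|\le C\theta_k$. Inserting (26) into (18), we obtain

$$\frac\nu2h_k^2\le\gamma_k-\gamma_{k+1}+C(\xi_k+\xi_{k+1}+\delta+\epsilon_{k+1}^2).$$

If $C_2(\xi_k+\xi_{k+1})>1/2$, the same inequality follows from (21), with a larger $C$. Use (21) at the remaining $S$ indices. By (25), Lemma 3 and $N\delta\le N^{2/3}$,

$$\sum h_k^2\le6\kappa S+O(N^{2/3}).$$

*The rate.* Hölder's inequality and Lemma 3 give $\sum\epsilon_k^{2/3}=O(N^{2/3})$. Thus (17) yields $\sum\theta_k\le6\kappa C_1S+O(N^{2/3})$. We always have $\log\theta_k\le\log\chi+\theta_k/\chi$. When $\theta_k\le\delta$, we have $\log\theta_k\le\log\chi-6\kappa C_1/\chi$. Therefore

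$$\sum\log\theta_k\le(N-k_0)\log\chi+O(N^{2/3}/\chi)=-\frac N3\log N+O(N).$$

Since $\|g_{k_0}\|\le C$, the result follows for large $N$. Increasing $C$ covers the other indices. ∎

**Theorem 7:** Let $f(x)=\frac12x^TGx$ with $G=\mathrm{diag}(1,2)$, and let $\omega_k=1$. For any admissible $\mu,\rho,\eta_k$, there are $x_0$ and a positive definite $B_0$ for which Algorithm 1 with the update (6) has $\theta_k\asymp1/k$. Consequently $\|x_k\|=k^{-k}e^{O(k)}$.

**Proof.** *One iteration.* We describe an iteration by a state $(t,a,\zeta)$ near $(0,3/2,-1)$. Its step is parallel to $s=(1,t)^T$, and its matrix is

$$B=G+\zeta jj^T,\qquad j=(-t_-,1)^T,\qquad t_-=t+at^3.$$

This $B$ is close to $I$, so it is positive definite. It agrees with $G$ on $(1,t_-)^T$, and $(B-G)s=-\zeta at^3j$. All remainders below are analytic in their variables.

In the notation of Lemma 1, $b=1+O(t^2)$ and $w=(0,t)^T+O(t^2)$. Substitute $\lambda=t^2\Lambda$ into (10) and divide by $t^2$. The result is $\Lambda-\frac52-\zeta+O(t)=0$. The implicit function theorem gives an analytic solution

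$$\Lambda(t,a,\zeta)=\tfrac52+\zeta+O(t)>0.$$

Hence, if the gradient is a nonzero multiple of $(B+\lambda I)s$, the first trial step $d$ is the same multiple of $-s$. It is accepted for small $t$, because the model error is $O(t^6)\|d\|^2$ and the predicted reduction is at least $\frac12d^TBd$. By (19), the present and next gradients are equal multiples of

$$(B+\lambda I)s=\begin{pmatrix}1+O(t^2)\\ t\,(2+O(t^2))\end{pmatrix},\qquad \lambda s+(B-G)s=t^2\begin{pmatrix}\Lambda+\zeta a\,t\,t_-\\ t\,(\Lambda-\zeta a)\end{pmatrix}. \tag{27}$$

The updated matrix is symmetric and agrees with $G$ on $s$. It therefore has the form $B_+=G+\zeta_+j_+j_+^T$ with $j_+=(-t,1)^T$. The BFGS identity $\det B_+=\det B\cdot s^TGs/s^TBs$ gives

$$\zeta_+=\frac{\zeta\,(1+2tt_-)^2}{(1+2t^2)(1+2t^2+\zeta a^2t^6)}=\zeta+O(t^4). \tag{28}$$

*The backward map.* A state $(t_+,a_+,\zeta_+)$ follows $(t,a,\zeta)$ if three conditions hold: $t=t_++a_+t_+^3$; equation (28); and the second vector in (27) has the same slope as the first vector of the new state. After division by $t$, the slope condition is

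$$\frac{\Lambda-\zeta a}{\Lambda+\zeta a\,t\,t_-}=2+O(t_+^2).$$

Regard this equation and (28) as equations for $(a,\zeta)$. At $t_+=0$ they reduce to $\zeta=\zeta_+$ and $-\zeta a/(\frac52+\zeta)=1$. Their Jacobian is nonsingular at $(a,\zeta)=(3/2,-1)$. Thus there is an analytic map $\Psi$, defined near $(0,3/2,-1)$, that sends a state to a predecessor and satisfies

$$t=t_++a_+t_+^3,\qquad \zeta=\zeta_++O(t_+^4),\qquad a=-\frac{5/2+\zeta_+}{\zeta_+}+O(t_+).$$

*An infinite run.* Fix a small $\bar t>0$. Start at $(t',3/2,-1)$ with $0<t'<\bar t$, and apply $\Psi$ until $t$ first exceeds $\bar t$. While $a\in[1,2]$, the total change of $\zeta$ is at most

$$C\sum t_+^4\le C\sum t_+(t-t_+)\le C\bar t^{\,2}.$$

By induction, $\zeta=-1+O(\bar t^{\,2})$ and $a=3/2+O(\bar t)$ throughout. So the states remain in a fixed compact subset of the domain of $\Psi$. The number of applications tends to infinity as $t'\to0$.

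Reverse these finite sequences and take a diagonal limit. We obtain states with

$$(t_k,a_k,\zeta_k)=\Psi(t_{k+1},a_{k+1},\zeta_{k+1}),\qquad t_0\ge\bar t,\qquad a_k\in[1,2].$$

Since $t_k=t_{k+1}(1+a_{k+1}t_{k+1}^2)$, we have $t_k>0$ and $t_{k+1}^{-2}-t_k^{-2}\asymp1$. Hence $t_k^2\asymp1/k$.

Take $B_0$ from the first state, and put $x_0=G^{-1}(B_0+\lambda_0I)(1,t_0)^T$. Algorithm 1 then passes through these states, and (27) gives $\theta_k\asymp t_k^2\asymp1/k$. ∎

**Theorem 8:** Suppose that (H1), (H2) and (N) hold, and that $\omega_k\ge1$ for large $k$. Then $\|x_k-x^*\|\le e^{-ck^2}$ for large $k$.

**Proof.** Put $\ell_k=-\log\|g_k\|$. Theorem 5 gives $\ell_k/k\to\infty$. By (16), $\ell_{k+1}\ge\ell_k-C\epsilon_k$, and $\sum\epsilon_k<\infty$ by Lemmas 2 and 3. So beyond some index, the decreases of $\ell_k$ add up to at most 1.

Let $N$ be large and $K=\lceil N/2\rceil$. Call $k\in[K,N)$ *exceptional* if $\theta_k\le\|g_k\|^{1/2}$, that is, if $\ell_{k+1}\ge\frac32\ell_k$. If at least four indices are exceptional, then $\ell_N\ge(3/2)^4(\ell_K-1)\ge4\ell_K$.

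Otherwise $[K,N)$ contains a block of at least $N/9$ consecutive indices that are not exceptional. Put $A=2+\log(2\kappa)$. On this block, Lemma 3 and $\ell_k/k\to\infty$ show that the perturbation in (20) satisfies

$$\|\psi_k\|\le C\|g_k\|^{1/2}\le e^{-AN}.$$

Therefore $u_{k+1}=T_{k+1}(u_k)+O(e^{-AN})$, where $T_k(u)$ is the unit vector in the direction of $(G+\lambda_kI)^{-1}u$. Let $\bar u_k$ equal $u_k$ at the start of the block and satisfy $\bar u_{k+1}=T_{k+1}(\bar u_k)$. Each $T_k$ is $2\kappa$-Lipschitz on the unit sphere, so $\|u_k-\bar u_k\|\le e^{-N}$ on the block.

Consider the norms of the components of $\bar u_k$ in two distinct eigenspaces of $G$, both nonzero. Since $\lambda_k\le C$, the logarithm of their ratio changes monotonically, by at least a fixed positive amount at each step. For fixed $c_1\in(0,1]$, it therefore lies in $[-c_1N,c_1N]$ for at most $Cc_1N+1$ indices.

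There are finitely many pairs of eigenspaces. Choose $c_1$ so small that at least $N/18$ indices of the block avoid this interval for every pair. At these indices all components of $\bar u_k$ except one have norm at most $e^{-c_1N}$. Hence $\sigma_k\le Ce^{-c_1N}$, and (16) gives $\theta_k\le Ce^{-c_1N}$. It follows that $\ell_N\ge c_2N^2$, with $c_2>0$ independent of $N$.

In both cases $\ell_N/N^2\ge\min\{c_2,\ell_K/K^2\}$. Induction on $N$ proves $\liminf\ell_N/N^2>0$. ∎

**Theorem 9:** Let $f$ be a strictly convex quadratic with Hessian $G$, and let $B_k=G$ and $\omega_k=\omega>0$. Put $g_k=0$ after termination. Then, for every $x_0$ and $k\ge1$,

$$\|g_k\|\le\big(1-\omega\kappa^{-1/k}\big)_+^k\,\|g_0\|. \tag{29}$$

For $\omega=1$, the right side is at most $(\log\kappa/k)^k\|g_0\|$.

Suppose further that $\omega=1$ and that $g_0\ne0$ is not an eigenvector of $G$. Let $\nu'<\nu''$ be the two least eigenvalues in whose eigenspaces $g_0$ has nonzero components. Then $\lambda_k>0$ for all $k$, and

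$$\theta_k\asymp(\nu'/\nu'')^{2k},\qquad \|g_k\|=(\nu'/\nu'')^{k^2+O(k)}.$$

**Proof.** The model is exact, so every first trial is accepted, and

$$g_{j+1}=-\lambda_jd_j=\lambda_j(G+\lambda_jI)^{-1}g_j.$$

If $g_k\ne0$, then $\lambda_j>0$ and $\beta_{j+1}=u_j^TGu_j$ for $j<k$. By (12),

$$\theta_j\le1-\omega\beta_{j+1}/\beta_j. \tag{30}$$

Two applications of the arithmetic–geometric mean inequality give

$$\Big(\prod_{j<k}\theta_j\Big)^{1/k}\le1-\frac\omega k\sum_{j<k}\frac{\beta_{j+1}}{\beta_j}\le1-\omega\Big(\frac{\beta_k}{\beta_0}\Big)^{1/k}\le1-\omega\kappa^{-1/k}.$$

This proves (29). The bound for $\omega=1$ follows from $1-e^{-x}\le x$.

Under the further assumptions, induction shows that $\lambda_k>0$ and that every nonzero eigenspace component of the gradient remains nonzero. By (30),

$$\lambda_k/\beta_k=\theta_k\le\log(\beta_k/\beta_{k+1}),$$

so $\sum\lambda_k<\infty$. The ratio of the $\nu''$-component of $u_k$ to its $\nu'$-component is therefore of exact order

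$$\prod_{j\le k}\frac{\nu'+\lambda_j}{\nu''+\lambda_j}\asymp(\nu'/\nu'')^k.$$

The higher components decay at least as fast, so $\sigma_k\asymp(\nu'/\nu'')^k$. Expanding (10), in which $b=\gamma_k$ and $\|w\|=\sigma_k$, gives

$$(\gamma_k+\lambda_k)^2\lambda_k=\tfrac12(\gamma_k+\lambda_k)\sigma_k^2+w^TGw+O(\sigma_k^4).$$

Thus $\theta_k\asymp\lambda_k\asymp\sigma_k^2$. Multiplying these estimates completes the proof. ∎

## CONCLUDING REMARKS

Near a nondegenerate minimizer, a trust region method with exact sub-problem solutions need not admit the quasi-Newton step in order to converge R-superlinearly. Under (H1)–(H3), the threshold among fixed multiples of the Cauchy length is the Cauchy length itself, which costs one matrix-vector product to compute. A fraction $\omega<1$ of it gives the linear factor $1-\omega$. At the threshold, the worst-case asymptotic error is $\exp(-\Theta(k\log k))$ for BFGS and $\exp(-\Theta(k^2))$ for exact Hessians. These conclusions hold for monotone and non-monotone acceptance alike.

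The constants in Theorems 6 and 8 depend on the run, and these theorems do not assert Q-superlinear convergence. For BFGS, the best general coefficient of $k\log k$ lies between $1/3$ and $1$, and we have not determined it.

## REFERENCES

1. Conn, A. R., Gould, N. I. M., & Toint, Ph. L. (2000). Trust-Region Methods. *SIAM, Philadelphia*.
2. Gu, N. Z., & Mo, J. T. (2008). Incorporating nonmonotone strategies into the trust region method for unconstrained optimization. *Computers & Mathematics with Applications*, 55(9):2158-2172.
3. Zhang, X. S., Zhang, J. L., & Liao, L. Z. (2002). An adaptive trust region method and its convergence. *Science in China*, 45:620-631.
4. Shi, Z. J., & Guo, J. H. (2008). A new trust region method for unconstrained optimization. *Journal of Computational and Applied Mathematics*, 213:509-520.
5. Lian, S., & Hua, Q. An adjustable algorithm based on non-monotone strategy for optimization problems. *Scholars Bulletin*.
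6. Shi, Z. J., Zhang, X. S., & Shen, J. (2007). Convergence analysis of adaptive trust region methods. *RAIRO Operations Research*, 41(1):105-121.
7. Hamad, F., & Hinder, O. (2024). A consistently adaptive trust-region method. *arXiv*:2408.01874.
8. Rieussec, J., & Bastin, F. (2026). Structural conditions on trust-region radius updates. Part II: second-order convergence and asymptotic radius behaviour. *arXiv*:2610.26137.
9. Rodomanov, A., & Nesterov, Y. (2021). New results on superlinear convergence of classical quasi-Newton methods. *Journal of Optimization Theory and Applications*, 188:744-769.
10. Jin, Q., & Mokhtari, A. (2023). Non-asymptotic superlinear convergence of standard quasi-Newton methods. *Mathematical Programming*, 200:425-473.
11. Parlett, B. N. (1998). The Symmetric Eigenvalue Problem. *SIAM, Philadelphia*.
12. Abbasi-Yadkori, Y., Pál, D., & Szepesvári, C. (2011). Improved algorithms for linear stochastic bandits. *Advances in Neural Information Processing Systems*, 24.
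13. Steihaug, T. (1983). The conjugate gradient method and trust regions in large scale optimization. *SIAM Journal on Numerical Analysis*, 20:626-637.
14. Akaike, H. (1959). On a successive transformation of probability distribution and its application to the analysis of the optimum gradient method. *Annals of the Institute of Statistical Mathematics*, 11:1-16.
15. Dennis, J. E., & Moré, J. J. (1974). A characterization of superlinear convergence and its application to quasi-Newton methods. *Mathematics of Computation*, 28:549-560.
16. Absil, P.-A., Mahony, R., & Andrews, B. (2005). Convergence of the iterates of descent methods for analytic cost functions. *SIAM Journal on Optimization*, 16:531-547.
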